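# A short proof of second order optimality conditions for the control of a regularized phase-field fracture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second order necessary and sufficient optimality conditions of Hehl and Neitzel for the boundary control of one time step of a two-dimensional phase-field fracture model. As in their theorems, the irreversibility constraint is penalized, the controls satisfy box constraints, the Tikhonov parameter is positive, and the viscosity is sufficiently large. After elimination of the displacement, the state equation becomes a fixed point equation for a twice continuously differentiable contraction in $L^\infty$. This yields existence, uniqueness, and differentiability of the state in one step, with a viscosity threshold independent of the penalty parameter. The optimality conditions, with minimal gap and without two-norm discrepancy, then follow from Taylor's formula and compactness of the trace.

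## 1. Introduction

This paper concerns the following problem for a boundary force $q$ and a state $\mathbf u=(u,\varphi)$:

$$
\min_{q\in Q_{\rm ad},\,\mathbf u}\ J(q,\mathbf u):=\frac12\|u-u_d\|_2^2+\frac\alpha2\|q\|_\Gamma^2 \tag{NLP}
$$

$$
\text{subject to}\quad A(\mathbf u)+R(\varphi;\gamma)=Bq. \tag{EL}
$$

Equation (EL) is the Euler–Lagrange system for one time step of a variational fracture model, cf. [3]. The function $u$ is the displacement, and the phase-field $\varphi$ ranges from $0$ in broken material to $1$ in intact material. The quasilinear operator $A$ contains a viscous term with weight $\eta$, while $R$ penalizes healing of the fracture with weight $\gamma$.

First order conditions and the limit $\gamma\to\infty$ were studied by Neitzel, Wick, and Wollner [13, 14]. The second order theory is due to Hehl and Neitzel [8, Theorems 4.4 and 4.6]. They show that, for sufficiently large $\eta$, the second derivative of the reduced functional is nonnegative on the critical cone at a local minimizer. Conversely, its positivity on the nonzero critical directions at a stationary point implies quadratic growth in $L^2$. Later work on this control problem includes the analysis of the SQP method [9] and the thesis [7].

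The proof in [8] imports well-posedness and regularity of (EL) from earlier papers. It then establishes coercivity of the coupled linearized system, bootstraps the regularity of its solutions, and derives Lipschitz estimates for the control-to-state operator, the reduced functional, and their first two derivatives. These estimates verify the hypotheses of abstract theorems of Casas and Tröltzsch [4].

Our aim is to prove the same two theorems without these steps. We place the diffusion, the viscosity, and the penalty in one scalar monotone operator. A comparison argument shows that its inverse has a small Lipschitz constant from $L^r$ to $L^\infty$ when $\eta$ is large, uniformly in $\gamma$. The coupling with elasticity is then a perturbation to which the contraction principle applies. Besides textbook functional analysis, we use two results on uncoupled linear equations, both stated in Section 2 and both also used in [8]. We use no earlier result on the fracture model and no abstract second order theorem. The auxiliary Lipschitz and $H^{1+s}$ estimates of [8] are not needed, and we do not reprove them.

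Several ingredients are familiar. Elimination of the displacement is common in damage models, see Knees, Rossi, and Zanini [11] and Meyer and Susu [12]. Contraction arguments have been used for damage evolutions on short time intervals, for instance in [15]. The bounds $0\le\varphi\le1$ are known from [13]. The arguments of Section 4 are the classical ones for box constraints and Legendre forms [1, 2, 5, 6], written out in full. Our contribution is the treatment of the state equation in Lemma 3.2 and Proposition 3.3.

Section 2 fixes the setting. Section 3 constructs the control-to-state operator and the adjoint state. The necessary and sufficient conditions are Theorems 4.2 and 4.4 in Section 4.

## 2. Problem Formulation, Assumptions, and Notation

We work in the setting of [8], making its customary positivity conditions explicit. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$, where $\Gamma_D$ has positive length and $\Omega\cup\Gamma$ is regular in the sense of Gröger. The elasticity tensor $\mathbb C$ is bounded, symmetric, and uniformly positive definite on symmetric matrices, and $e(u)$ is the symmetric gradient. The data satisfy

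$$
\alpha,\varepsilon,\gamma>0,\qquad \eta\ge0,\qquad 0<\kappa\le1,\qquad u_d\in L^2(\Omega;\mathbb R^2).
$$

The phase-field $\varphi^-$ of the preceding time step is measurable with $0\le\varphi^-\le1$. We put $t^+:=\max(t,0)$ and

$$
g(t):=(1-\kappa)t^2+\kappa,\qquad \beta(t):=\eta t+\gamma(t^+)^3 .
$$

Then $\beta\in C^2(\mathbb R)$, $\beta(0)=0$, and $\beta'\ge\eta$.

We write $(\cdot,\cdot)$ for the integral of a product over $\Omega$ and $\|\cdot\|_s$ for the norm of $L^s=L^s(\Omega)$. The control space is $Q:=L^2(\Gamma;\mathbb R^2)$, with inner product $(\cdot,\cdot)_\Gamma$ and norm $\|\cdot\|_\Gamma$. Given $q_a<q_b$ in $L^\infty(\Gamma;\mathbb R^2)$, let

$$
Q_{\rm ad}:=\{q\in Q:\ q_a\le q\le q_b\ \text{a.e.}\}.
$$

All pointwise operations and conditions on controls are understood componentwise.

For an exponent $p\in(2,4)$ specified below, let $r:=p/2$ and $p':=p/(p-1)$. With the subscript $D$ indicating zero values on $\Gamma_D$, set

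$$
\begin{aligned}
W_u&:=W_D^{1,p}(\Omega;\mathbb R^2), & W_D^{-1,p}&:=W_D^{1,p'}(\Omega;\mathbb R^2)^*,\\
W&:=W_u\times W^{2,r}(\Omega), & W^\times&:=W_D^{-1,p}\times L^r,
\end{aligned}
$$

and $V:=H_D^1(\Omega;\mathbb R^2)\times H^1(\Omega)$. The Sobolev embeddings give $W\hookrightarrow V$ and $W^\times\hookrightarrow V^*$. We introduce the linear operators

$$
\langle K(\varphi)u,v\rangle:=(g(\varphi)\mathbb Ce(u),e(v)),\qquad
\langle Lw,\psi\rangle:=\varepsilon(\nabla w,\nabla\psi)+\varepsilon^{-1}(w,\psi).
$$

By the Lax–Milgram lemma, $L\colon H^1\to(H^1)^*$ is an isomorphism. Note that $L1=\varepsilon^{-1}$. The left-hand side of (EL) is the map $F\colon W\to V^*$,

$$
F(\mathbf u):=A(\mathbf u)+R(\varphi;\gamma)=
\begin{pmatrix}
K(\varphi)u\\
L(\varphi-1)+\beta(\varphi-\varphi^-)+(1-\kappa)\varphi\,\mathbb Ce(u):e(u)
\end{pmatrix}. \tag{2.1}
$$

The right-hand side is given by $\langle Bq,(v^u,v^\varphi)\rangle:=(q,v^u)_\Gamma$. Since $p'>4/3$, the trace map $W^{1,p'}(\Omega)\to L^2(\Gamma)$ is compact. Hence $B\colon Q\to W^\times$ is compact. A *state* for $q$ is a solution $\mathbf u\in W$ of $F(\mathbf u)=Bq$.

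The two linear results that we use are the following.

**Linear elasticity** (Herzog, Meyer, and Wachsmuth [10, Section 1]). For every $p>2$ sufficiently close to $2$, the operators $u\mapsto(a\,\mathbb Ce(u),e(\cdot))$ with measurable $\kappa\le a\le1$ are isomorphisms $W_u\to W_D^{-1,p}$ with uniformly bounded inverses. Thus

$$
\|K(\varphi)^{-1}\|_{\mathcal L(W_D^{-1,p},W_u)}\le C_E\qquad\text{whenever }\|\varphi\|_\infty\le1. \tag{2.2}
$$

**Stampacchia's estimate** (see [16, Theorem 4.7]). For every $s>1$ there is a constant $C_s$ such that

$$
\|L^{-1}\xi\|_\infty\le C_s\|\xi\|_s\qquad\text{for all }\xi\in L^s. \tag{2.3}
$$

We fix any $p\in(2,4)$ for which (2.2) holds. As in [8], we assume that the Neumann problem is $W^{2,r}$-regular, that is, $L^{-1}\colon L^r\to W^{2,r}$ is bounded. The Banach space

$$
D:=\{w\in H^1:\ Lw\in L^r\},\qquad \|w\|_D:=\|Lw\|_r,
$$

then embeds continuously into $W^{2,r}$ and $L^\infty$. It contains the constants.

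**Assumption 2.1** (Viscosity). We assume $\eta\ge\eta_0$, where $\eta_0$ is defined in (3.6). It depends only on $\Omega,\Gamma,\mathbb C,\kappa,\varepsilon,p$, and a bound for $Q_{\rm ad}$ in $Q$.

This makes precise the requirement in [8, Assumption 2.1] that $\eta$ be sufficiently large. Remark 4.6 shows that nothing is lost by this particular choice of threshold.

## 3. The Control-to-State Operator and the Reduced Functional

Testing $Lw$ with $w^+$ gives $\varepsilon\|\nabla w^+\|_2^2+\varepsilon^{-1}\|w^+\|_2^2=(Lw,w^+)$ for $w\in D$. This proves the maximum principle

$$
w\in D,\quad Lw\le0\ \text{ a.e. on }\{w>0\}\quad\Longrightarrow\quad w\le0. \tag{3.1}
$$

**Lemma 3.1.** *For any $\eta\ge0$ and $q\in Q$, every state $(u,\varphi)$ for $q$ satisfies $\varphi\in D$ and $0\le\varphi\le1$.*

*Proof.* The second row of (EL) reads

$$
L(\varphi-1)=-\beta(\varphi-\varphi^-)-(1-\kappa)\varphi\,\mathbb Ce(u):e(u).
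$$

The right-hand side belongs to $L^r$, so $\varphi\in D$. It is nonpositive on $\{\varphi>1\}$, so (3.1) gives $\varphi\le1$. It is nonnegative on $\{\varphi<0\}$, so $L(-\varphi)\le-\varepsilon^{-1}$ on this set, and (3.1) gives $\varphi\ge0$. $\square$

### 3.1. A Scalar Equation

Omitting the coupling term from the second row of (2.1) leaves the operator

$$
P\colon D\to L^r,\qquad P(w):=L(w-1)+\beta(w-\varphi^-).
$$

**Lemma 3.2.** *For every $\eta\ge0$, the operator $P$ is bijective, and $S:=P^{-1}\colon L^r\to D$ is of class $C^2$. There are $C_0,\theta>0$, depending only on $\Omega,\varepsilon,r$, such that for $\eta>0$*

$$
\|S'(\zeta)\xi\|_\infty\le C_0\,\eta^{-\theta}\|\xi\|_r\qquad\text{for all }\zeta,\xi\in L^r. \tag{3.2}
$$

*Proof.* (1) Since $H^1\hookrightarrow L^6$, the map $w\mapsto\beta(w-\varphi^-)$ is continuous from $H^1$ to $L^2\subset L^r$. The formula for $P$ therefore defines a continuous, strongly monotone operator $H^1\to(H^1)^*$. It is bijective by the Browder–Minty theorem [18, Theorem 26.A]. If the right-hand side lies in $L^r$, the equation shows that $Lw\in L^r$. Hence $P\colon D\to L^r$ is bijective.

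Superposition with $\beta\in C^2(\mathbb R)$ is a $C^2$ map on $L^\infty$. Thus $P$ is $C^2$, and

$$
P'(w)=L+c,\qquad c:=\beta'(w-\varphi^-)\in L^\infty,\qquad c\ge\eta .
$$

The same reasoning as for $P$ shows that $L+c\colon D\to L^r$ is bijective. By the inverse function theorem [17, Chapter 4], $S$ is $C^2$ with $S'(\zeta)=P'(S(\zeta))^{-1}$.

(2) Let $(L+c)v=\xi$ with $\|\xi\|_r\le1$. Set

$$
s:=\tfrac{1+r}2,\qquad \theta:=1-\tfrac sr,\qquad k:=\eta^{s/r},\qquad y:=L^{-1}\big[(|\xi|-k)^+\big]\in D.
$$

Then $y\ge0$ by (3.1), and (2.3) gives

$$
\|y\|_\infty\le C_s\Big(\int_{\{|\xi|>k\}}|\xi|^s\,dx\Big)^{1/s}\le C_s\,k^{1-r/s}=C_s\,\eta^{-\theta}.
$$

On the set $\{v>y+k/\eta\}$ we have $cv\ge k$, and consequently

$$
L(v-y-k/\eta)\le\xi-k-(|\xi|-k)^+\le0 .
$$

By (3.1), $v\le y+k/\eta\le(C_s+1)\eta^{-\theta}$. The same bound holds for $-v$, which proves (3.2). $\square$

### 3.2. Solvability and Differentiability

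We consider $F(\mathbf u)=\mathbf b$ for a general load $\mathbf b=(b^u,b^\varphi)\in W^\times$, since this will also provide the adjoint state. Fix an open ball $\mathcal B\subset W^\times$, centered at zero, that contains $BQ_{\rm ad}$.

For $\delta\in(0,1/2]$, let $O:=\{\varphi\in L^\infty:\|\varphi\|_\infty<1+2\delta\}$. Truncating $\varphi\in O$ to $[-1,1]$ changes $K(\varphi)$ by at most a constant times $\delta$ in operator norm. By (2.2) and a Neumann series, we can fix $\delta$ so that $K(\varphi)$ is invertible with $\|K(\varphi)^{-1}\|\le2C_E$ for all $\varphi\in O$. On $O\times W^\times$ define

$$
U(\varphi,\mathbf b):=K(\varphi)^{-1}b^u\in W_u,\qquad
N(\varphi,\mathbf b):=b^\varphi-(1-\kappa)\varphi\,\mathbb Ce(U):e(U)\in L^r .
$$

Both maps are $C^\infty$. Indeed, $K$ is a continuous polynomial in $\varphi$, operator inversion is smooth, and multiplication $L^\infty\times L^p\times L^p\to L^r$ is bounded and trilinear. Moreover,

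$$
\partial_\varphi U\,\psi=-K(\varphi)^{-1}\big(K'(\varphi)\psi\big)U,
$$

so $U$ and $\partial_\varphi U$ are bounded on $O\times\mathcal B$. By the product rule, there is $\Lambda>0$ with

$$
\|N\|_r\le\Lambda,\qquad \|\partial_\varphi N\|_{\mathcal L(L^\infty,L^r)}\le\Lambda\qquad\text{on }O\times\mathcal B. \tag{3.3}
$$

None of $\eta$, $\gamma$, $\varphi^-$ enters the definition of $N$, so $\Lambda$ is independent of them.

For $\varphi\in O\cap D$, we have

$$
F(U(\varphi,\mathbf b),\varphi)-\mathbf b=\big(0,\ P(\varphi)-N(\varphi,\mathbf b)\big). \tag{3.4}
$$

Let $T:=S\circ N\colon O\times W^\times\to D$, which is a $C^2$ map. For $u\in W_u$ and $\varphi\in O$, it follows that

$$
(u,\varphi)\in W\ \text{ and }\ F(u,\varphi)=\mathbf b
\quad\Longleftrightarrow\quad
u=U(\varphi,\mathbf b)\ \text{ and }\ \varphi=T(\varphi,\mathbf b). \tag{3.5}
$$

Here we used that either side implies $\varphi\in D$. The threshold in Assumption 2.1 is

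$$
\eta_0:=(C_0\Lambda/\delta)^{1/\theta}. \tag{3.6}
$$

**Proposition 3.3.** *Let Assumption 2.1 hold. There is a $C^2$ map $\mathcal G\colon\mathcal B\to W$ with $F(\mathcal G(\mathbf b))=\mathbf b$. Every $q\in Q$ with $Bq\in\mathcal B$ has exactly one state, namely $G(q):=\mathcal G(Bq)$.*

*Proof.* The pair $(0,S(0))$ is a state for $q=0$, so $\|S(0)\|_\infty\le1$ by Lemma 3.1. On $O\times\mathcal B$, the estimates (3.2) and (3.3), the mean value inequality, and the chain rule give

$$
\|T\|_\infty\le1+C_0\eta^{-\theta}\Lambda\le1+\delta,\qquad
\|\partial_\varphi T\|_{\mathcal L(L^\infty)}\le C_0\eta^{-\theta}\Lambda\le\tfrac12 .
$$

Thus $T(\cdot,\mathbf b)$ maps $O$ into the closed ball of radius $1+\delta$ in $L^\infty$ and is a contraction on that ball. It therefore has exactly one fixed point $\Phi(\mathbf b)$ in $O$.

Since $I-\partial_\varphi T$ is invertible on $L^\infty$, the implicit function theorem [17, Theorem 4.B] shows that $\Phi\colon\mathcal B\to L^\infty$ is $C^2$. By the identity $\Phi(\mathbf b)=T(\Phi(\mathbf b),\mathbf b)$, it is also $C^2$ with values in $D$. Set

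$$
\mathcal G(\mathbf b):=\big(U(\Phi(\mathbf b),\mathbf b),\ \Phi(\mathbf b)\big).
$$

By (3.5), this is the only solution of $F(\mathbf u)=\mathbf b$ with phase-field in $O$. By Lemma 3.1, the phase-field of every state lies in $O$. $\square$

Problem (NLP) is now the minimization over $Q_{\rm ad}$ of the reduced functional $f(q):=J(q,G(q))$.

**Corollary 3.4.** *Let Assumption 2.1 hold. The functional $f$ is $C^2$ on an open neighborhood of $Q_{\rm ad}$ in $Q$. For $q\in Q_{\rm ad}$,*

$$
f''(q)[h,h]=\alpha\|h\|_\Gamma^2+H_q(h), \tag{3.7}
$$

*where $H_q$ is a weakly sequentially continuous quadratic form on $Q$.*

*Proof.* Let $\mathcal G^u$ be the first component of $\mathcal G$. The function $j(\mathbf b):=\frac12\|\mathcal G^u(\mathbf b)-u_d\|_2^2$ is $C^2$ on $\mathcal B$, and $f(q)=j(Bq)+\frac\alpha2\|q\|_\Gamma^2$. Hence (3.7) holds with $H_q(h)=j''(Bq)[Bh,Bh]$. This form is weakly sequentially continuous because $B$ is compact. $\square$

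### 3.3. The Adjoint Equation

The adjoint state is needed only to express stationarity in the form used in [8]. The map $F\colon W\to V^*$ is the sum of a continuous polynomial and a $C^2$ superposition operator. Its derivative

$$
\begin{aligned}
\langle F'(\mathbf u)\mathbf d,\mathbf v\rangle={}&\langle K(\varphi)d^u,v^u\rangle+\langle Ld^\varphi,v^\varphi\rangle
+\big([\beta'(\varphi-\varphi^-)+(1-\kappa)\mathbb Ce(u):e(u)]\,d^\varphi,v^\varphi\big)\\
&+2(1-\kappa)\big(\varphi\,\mathbb Ce(u),\ d^\varphi e(v^u)+v^\varphi e(d^u)\big)
\end{aligned}
$$

is symmetric in $\mathbf d$ and $\mathbf v$. By the Hölder and Sobolev inequalities, it extends to a bounded form on $V\times V$.

**Corollary 3.5.** *Let Assumption 2.1 hold, let $q\in Q_{\rm ad}$, and put $\mathbf u=G(q)$. The adjoint equation*

$$
F'(\mathbf u)^*\mathbf z=(u-u_d,0) \tag{3.8}
$$

*has a solution $\mathbf z\in W$. Every such solution satisfies $f'(q)h=(z^u+\alpha q,h)_\Gamma$ for all $h\in Q$.*

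*Proof.* Differentiating $F(\mathcal G(\mathbf b))=\mathbf b$ shows that $F'(\mathbf u)\mathcal G'(Bq)$ is the identity on $W^\times$. Since $(u-u_d,0)\in W^\times$ and $F'(\mathbf u)$ is symmetric, $\mathcal G'(Bq)(u-u_d,0)$ solves (3.8). For any solution $\mathbf z$ and $\mathbf d:=G'(q)h$, we have

$$
(u-u_d,d^u)=\langle F'(\mathbf u)\mathbf d,\mathbf z\rangle=\langle Bh,\mathbf z\rangle=(z^u,h)_\Gamma .
$$

Adding $\alpha(q,h)_\Gamma$ gives the formula for $f'(q)h$. $\square$

## 4. Second Order Optimality Conditions

Local optimality is understood with respect to the norm of $Q$. For $\bar q\in Q_{\rm ad}$ with adjoint state $\bar{\mathbf z}$, write $\mu:=\bar z^u|_\Gamma+\alpha\bar q\in Q$. Corollaries 3.4 and 3.5 give the Taylor expansion

$$
f(\bar q+h)=f(\bar q)+(\mu,h)_\Gamma+\tfrac12f''(\bar q)[h,h]+o(\|h\|_\Gamma^2). \tag{4.1}
$$

**Lemma 4.1.** *Let Assumption 2.1 hold. Every local minimizer $\bar q$ of (NLP) satisfies*

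$$
(\mu,q-\bar q)_\Gamma\ge0\qquad\text{for all }q\in Q_{\rm ad}. \tag{4.2}
$$

*For any $\bar q\in Q_{\rm ad}$, condition (4.2) implies $\mu\,(q-\bar q)\ge0$ a.e. for all $q\in Q_{\rm ad}$.*

*Proof.* The first claim follows from convexity of $Q_{\rm ad}$. For the second, insert into (4.2) the admissible control that equals $q$ where $\mu\,(q-\bar q)<0$ and equals $\bar q$ elsewhere. $\square$

The cone of critical directions is

$$
\mathbf C(\bar q):=\{h\in Q:\ h\ge0\text{ where }\bar q=q_a,\quad h\le0\text{ where }\bar q=q_b,\quad \mu h=0\text{ a.e.}\}.
$$

**Theorem 4.2** (Necessary condition). *Let Assumption 2.1 hold, and let $\bar q$ be a local minimizer of (NLP). Then*

$$
f''(\bar q)[h,h]\ge0\qquad\text{for all }h\in\mathbf C(\bar q).
$$

*Proof.* For $h\in\mathbf C(\bar q)$ and $t>0$, define $h_t$ by

$$
\bar q+th_t=\max\big(q_a,\min(q_b,\bar q+th)\big)\in Q_{\rm ad}.
$$

Then $|h_t|\le|h|$, so $\mu h_t=0$. At almost every point, the sign conditions on $h$ imply $h_t=h$ for all sufficiently small $t$. By dominated convergence, $h_t\to h$ in $Q$ as $t\downarrow0$. Local optimality and (4.1) give, for small $t$,

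$$
0\le\frac2{t^2}\big(f(\bar q+th_t)-f(\bar q)\big)=f''(\bar q)[h_t,h_t]+o(1).
$$

The claim follows as $t\downarrow0$. $\square$

**Assumption 4.3** (SSC). The control $\bar q\in Q_{\rm ad}$ satisfies (4.2), and

$$
f''(\bar q)[h,h]>0\qquad\text{for all }h\in\mathbf C(\bar q)\setminus\{0\}. \tag{4.3}
$$

**Theorem 4.4** (Sufficient condition). *Let Assumptions 2.1 and 4.3 hold. Then there are $\rho,\sigma>0$ such that*

$$
f(q)\ge f(\bar q)+\sigma\|q-\bar q\|_\Gamma^2\qquad\text{for all }q\in Q_{\rm ad}\text{ with }\|q-\bar q\|_\Gamma\le\rho .
$$

*In particular, $\bar q$ is a strict local minimizer in $L^2$.*

*Proof.* Suppose the assertion fails. Then there are $q_n=\bar q+t_nh_n\in Q_{\rm ad}$ with

$$
\|h_n\|_\Gamma=1,\qquad 0<t_n\le1/n,\qquad f(q_n)<f(\bar q)+t_n^2/n.
$$

Along a subsequence, $h_n\rightharpoonup h$ in $Q$, and so $H_{\bar q}(h_n)\to H_{\bar q}(h)$. From (4.1) and (3.7), we obtain

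$$
\frac2{t_n}(\mu,h_n)_\Gamma+\alpha+H_{\bar q}(h)\le o(1).
$$

The first term is nonnegative by (4.2). Consequently $(\mu,h_n)_\Gamma=O(t_n)$, and

$$
(\mu,h)_\Gamma=0,\qquad \alpha+H_{\bar q}(h)\le0. \tag{4.4}
$$

Each $h_n$ satisfies the two sign conditions in the definition of $\mathbf C(\bar q)$, and $\mu h_n\ge0$ a.e. by Lemma 4.1. These three conditions define a closed convex subset of $Q$, so $h$ satisfies them too. The equality in (4.4) now gives $\mu h=0$ a.e., whence $h\in\mathbf C(\bar q)$.

Since $\alpha>0$, the inequality in (4.4) shows that $h\ne0$. Since $\|h\|_\Gamma\le1$, it also gives

$$
f''(\bar q)[h,h]=\alpha\|h\|_\Gamma^2+H_{\bar q}(h)\le0.
$$

This contradicts (4.3). $\square$

**Remark 4.5.** Under the assumptions of Theorem 4.4, the functional $f-\sigma\|\cdot-\bar q\|_\Gamma^2$ has a local minimum over $Q_{\rm ad}$ at $\bar q$, with gradient $\mu$. Applying the proof of Theorem 4.2 to it gives $f''(\bar q)[h,h]\ge2\sigma\|h\|_\Gamma^2$ on $\mathbf C(\bar q)$. Thus positivity and coercivity on the critical cone are equivalent at a stationary point, as observed in [8, Remark 4.7].

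**Remark 4.6.** In [8], the size of $\eta$ serves to make the state unique and the linearized equation uniquely solvable. Theorems 4.2 and 4.4 hold for every $\eta$ with these two properties, even below $\eta_0$. More precisely, Assumption 2.1 may be replaced by the following condition, whose second part is the trivial kernel condition of [13]:

*The control $\bar q$ has exactly one state $\bar{\mathbf u}=(\bar u,\bar\varphi)$, and $F'(\bar{\mathbf u})$ is injective on $W$.*

To see this, note that $T$ is defined and (3.5) holds for all $\eta\ge0$. The operator $T_0:=\partial_\varphi T(\bar\varphi,B\bar q)$ is compact on $L^\infty$, since $D\hookrightarrow W^{2,r}$ embeds compactly into $L^\infty$. If $\psi=T_0\psi$, then $\psi\in D$ and $P'(\bar\varphi)\psi=\partial_\varphi N\,\psi$. Differentiating (3.4) gives $F'(\bar{\mathbf u})(\partial_\varphi U\,\psi,\psi)=0$, so $\psi=0$. By the Fredholm alternative, $I-T_0$ is invertible. As in Proposition 3.3, the implicit function theorem then gives a $C^2$ solution map $\mathcal G$ near $B\bar q$ with $\mathcal G(B\bar q)=\bar{\mathbf u}$.

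Controls near $\bar q$ have no other states. Indeed, let $q_n\to\bar q$, with states $(u_n,\varphi_n)$. By Lemma 3.1 and (2.2),

$$
L\varphi_n=\varepsilon^{-1}-\beta(\varphi_n-\varphi^-)+N(\varphi_n,Bq_n)
$$

is bounded in $L^r$, so $(\varphi_n)$ is relatively compact in $L^\infty$. Each accumulation point is a fixed point of $T(\cdot,B\bar q)$ and hence equals $\bar\varphi$. Local uniqueness in the implicit function theorem gives $(u_n,\varphi_n)=\mathcal G(Bq_n)$ for large $n$. Thus $G=\mathcal G\circ B$ near $\bar q$, and the proofs of Corollaries 3.4 and 3.5 and of this section apply at $\bar q$ without change.
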